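\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round,authoryear]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\risk}{\mathcal{R}_\ell}
\newcommand{\emprisk}{\hat{\mathcal{R}}_\ell}
\newcommand{\OT}{\mathrm{OT}_c}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Optimal Transport PAC-Bayes Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian bounds certify the risk of a posterior through its discrepancy
from a prior. Beck, Ochs and Fadili recently showed that this discrepancy can
be an optimal transport (OT) distance with a general ground cost. Their proof
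invokes Kantorovich duality and an exponential moment estimate for the squared
generalization gap. We give a proof of a few lines that needs neither. It rests
on the convexity of $x\mapsto\cosh\sqrt{x}$, which lets Hoeffding's lemma act
directly on the mean squared gap under the prior. The same proof lowers the
confidence term from $\frac{\ln(n/\delta)}{2(n-1)}$ to
$\frac{\ln(2/\delta)}{2n}$ and requires no topology on the hypothesis class and
no integrability of the cost.
\end{abstract}

\section{Introduction}

A learning algorithm sees a finite sample but is judged on the distribution
behind it. Generalization bounds quantify how far these two measures of
performance can differ. In the PAC-Bayes approach \citep{mcallester1999}, the
algorithm returns a posterior distribution over hypotheses, and the bound
charges for the discrepancy between this posterior and a prior fixed in advance.

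The usual discrepancy is the Kullback--Leibler (KL) divergence, which is
infinite for singular measures and blind to distances between hypotheses.
\citet{beck2026} replace it by an OT distance, for any ground cost that
dominates the increments of the squared generalization gap. Their proof is
modeled on the KL argument and inherits its main technical step, an estimate for
the exponential moment of the squared gap.

In this note, we show that this step can be omitted. For the KL divergence, the
exponential enters through the Donsker--Varadhan formula. For OT, the change of
measure is additive, and all that remains is a tail bound for one random
variable, the prior mean of the squared gap. Any increasing convex function may
be used for this purpose. We take $\cosh(\lambda\sqrt{x})$, which undoes the
square and leaves an ordinary moment generating function.

This note contributes the following:
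\begin{itemize}
  \item We prove the main theorem of \citet[Theorem~2.2]{beck2026} in full from
  the inequalities of Markov and Jensen and from Hoeffding's lemma, whose short
  proof is included.
  \item With no further work, the argument removes the $\ln n$ from the bound,
  makes it two-sided, and extends it to all posteriors on an arbitrary
  measurable hypothesis class.
\end{itemize}

\subsection{Related Work}

KL-based bounds of square-root type go back to \citet{mcallester1999}. Their
proof was streamlined by \citet{mcallester2003}, and their logarithmic term was
reduced by \citet{maurer2004}. \citet{hellstrom2020} treat sub-Gaussian losses.
An overview is given by \citet{alquier2024}.

The closest predecessor of the OT bound is due to \citet{amit2022}, who adapt
McAllester's argument to integral probability metrics. This covers the total
variation and Wasserstein-$1$ distances, with the same confidence term as in
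\citet{beck2026}. \citet{viallard2024} interpolate between KL and
Wasserstein-$1$ when the squared gap is Lipschitz, again with a $\ln n$ term.
Bounds without this term appear in \citet{viallard2023,viallard2024} under
regularity assumptions on the loss or on the unsquared gap. Those bounds are
linear in the distance and so have a different form from the one studied here.

Two ideas in our proof are borrowed. Integrating a pointwise inequality against
a coupling is the elementary half of Kantorovich duality
\citep[Chapter~1]{villani2003}. Applying Markov's inequality to the hyperbolic
cosine of a norm is a device of \citet[proof of Theorem~3.2]{pinelis1994}, who
controls its expectation by a differential inequality and a supermartingale. For
the $L^2$ norm of a probability measure, we control it by Jensen's inequality
instead. This matters for the constant: Theorem~3.5 of \citet{pinelis1994},
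applied to increments of norm at most $1/n$, gives the tail $2e^{-nt^2/2}$,
which is too weak to yield the OT bound, whereas we obtain $2e^{-2nt^2}$.

\subsection{Preliminaries and Notation}

We keep the notation of \citet{beck2026}. The hypothesis class $\cH$ and the
sample space $\cZ$ are measurable spaces, and the loss
$\ell\colon\cH\times\cZ\to[0,1]$ is jointly measurable. The sample
$S_n=(Z_1,\dots,Z_n)$ consists of independent copies of a $\cZ$-valued random
variable $Z$. Risk, empirical risk and generalization gap are
\[
  \risk(h)\coloneqq\E[\ell(h,Z)],\qquad
  \emprisk(h,S_n)\coloneqq\frac1n\sum_{i=1}^n\ell(h,Z_i),\qquad
  \Delta_n(h)\coloneqq\risk(h)-\emprisk(h,S_n).
\]
Priors $P$ and posteriors $Q$ are probability measures on $\cH$, and a prior
does not depend on $S_n$. We abbreviate $\int f\,d\mu$ by $\mu[f]$. The gap is
bounded and jointly measurable in the hypothesis and the sample, so
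$P[\Delta_n^2]$ is a bounded random variable.

For a measurable cost $c\colon\cH\times\cH\to[0,\infty)$, set
\[
  \OT(Q,P)\coloneqq\inf_{\pi\in\Pi(Q,P)}\pi[c]\in[0,\infty],
\]
where $\Pi(Q,P)$ consists of the probability measures on $\cH\times\cH$ with
first marginal $Q$ and second marginal $P$. Our only concentration tool is the
following.

\begin{lemma}[\citealp{hoeffding1963}]
\label{lem:hoeffding}
Every random variable $X$ with values in $[0,1]$ satisfies
$\E[e^{s(X-\E[X])}]\le e^{s^2/8}$ for all $s\in\mathbb{R}$.
\end{lemma}

Its standard proof is recalled in Supplementary Material~\ref{app:hoeffding}.

\section{Main Result: The Optimal Transport Bound without $\ln n$}

The only link between the cost and the learning problem is Assumption~2.1 of
\citet{beck2026}, which we write out pointwise.\footnote{The domain of $c$ is
printed there as $\cH\times\cZ$. Its use in that paper shows that
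$\cH\times\cH$ is meant.}

\begin{assumption}[regularity condition]
\label{ass:regularity}
For some constant $C_n>0$, almost surely over $S_n$,
\begin{equation}
\label{eq:regularity}
  \Delta_n(h)^2-\Delta_n(h')^2\le C_n\,c(h,h')
  \qquad\text{for all }h,h'\in\cH.
\end{equation}
\end{assumption}

\begin{theorem}
\label{thm:main}
Fix a prior $P$, a sample size $n\ge1$ and $\delta\in(0,1)$. Under
Assumption~\ref{ass:regularity}, there is an event of probability at least
$1-\delta$ on which every posterior $Q$ satisfies
\begin{equation}
\label{eq:main}
  \bigl|Q[\risk]-Q[\emprisk(\cdot,S_n)]\bigr|
  \le\sqrt{C_n\OT(Q,P)+\frac{\ln\frac2\delta}{2n}}\,.
\end{equation}
If $n\ge2$, then on the same event every posterior $Q$ satisfies
\begin{equation}
\label{eq:original}
  Q[\risk]\le Q[\emprisk(\cdot,S_n)]
  +\sqrt{C_n\OT(Q,P)+\frac{\ln\frac n\delta}{2(n-1)}}\,.
\end{equation}
\end{theorem}

Supplementary Material~\ref{app:main} contains the complete proof.
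Inequality~\eqref{eq:original} is the bound of \citet[Theorem~2.2]{beck2026},
here without the restriction $c\in L^1(P\otimes Q)$. The second bound of their
theorem is its special case $C_n=\frac1{2(n-1)}$.

The proof has two steps. The first shows that the root mean square of the gap
under any prior obeys Hoeffding's two-sided inequality, with the same constants
as the gap of a single hypothesis:
\[
  \Prob\Bigl[\sqrt{P[\Delta_n^2]}>t\Bigr]\le2e^{-2nt^2}.
\]
The second passes from $P$ to $Q$ by integrating \eqref{eq:regularity} against a
coupling.

\begin{remark}
In the applications in Section~3 of \citet{beck2026}, condition
\eqref{eq:regularity} is verified with high probability rather than almost
surely. Our first step does not involve $c$ or $C_n$, and our second step is
deterministic. Hence, if \eqref{eq:regularity} holds on an event of probability
at least $1-\delta'$, then \eqref{eq:main} holds for all $Q$ with probability at
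least $1-\delta-\delta'$.
\end{remark}

\section{Comparison with Earlier Proofs}

Nothing in this section is used in the proof of Theorem~\ref{thm:main}.

\subsection{Concentration under the Prior}

The main simplification lies here. Starting from Lemma~\ref{lem:hoeffding}, the
route of \citet{beck2026} makes three conversions. The moment generating
function gives a tail bound for $\Delta_n(h)$, namely Hoeffding's inequality.
That tail bound is turned into
\begin{equation}
\label{eq:square-moment}
  \E\bigl[e^{2(n-1)\Delta_n(h)^2}\bigr]\le n
\end{equation}
by appeal to \citet[Lemma~5]{mcallester2003}. Finally,
\eqref{eq:square-moment} is averaged over the prior and turned back into a tail
bound. We average over the prior during the first conversion, so the other two
are not needed.

The omitted estimate \eqref{eq:square-moment} also requires some care. Both
tails of $\Delta_n(h)$ contribute to it, and direct integration of the two-sided
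bound $2e^{-2n\varepsilon^2}$ gives $2n-1$ in place of $n$. The estimate is
nevertheless true: linearizing the square with an auxiliary Gaussian variable
bounds its left side by $\sqrt n$ \citep[Theorem~2.6]{wainwright2019}. Another
option is the moment bound of \citet{maurer2004}, which uses a reduction to
Bernoulli variables and Stirling's formula, followed by Pinsker's inequality.
Each of these routes needs a separate lemma on exponential moments, and each
leaves a $\ln n$ in the bound. In our proof, that lemma is replaced by the
identity $2\cosh u=e^u+e^{-u}$.

\subsection{Change of Measure}

The saving in this step is smaller. \citet{beck2026} cite the Kantorovich
duality theorem on Polish spaces, but their argument uses only its elementary
half. Writing that half out takes one line and shows that no topological or
integrability assumption is needed. Since our good event is defined through the
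prior alone, we also avoid their supremum over posteriors and the question of
its measurability.

\section{Conclusion}

The OT PAC-Bayes bound follows from one Chernoff-type estimate under the prior
and one integration against a coupling. The exponential moment of the squared
gap, and the $\ln n$ that comes with it, are carried over from the KL argument
and are not needed for transport costs. What remains specific to a given
learning problem is the verification of the regularity condition.

\subsection*{AI use statement}

This note, including its proofs, was produced by an AI system.

\begin{thebibliography}{99}

\bibitem[Alquier(2024)]{alquier2024}
P.~Alquier. User-friendly introduction to PAC-Bayes bounds.
\emph{Foundations and Trends in Machine Learning}, 17(2), 2024.

\bibitem[Amit et~al.(2022)]{amit2022}
R.~Amit, B.~Epstein, S.~Moran, and R.~Meir. Integral probability metrics
PAC-Bayes bounds. In \emph{NeurIPS}, 2022. arXiv:2207.00614.

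\bibitem[Beck et~al.(2026)]{beck2026}
A.~Beck, P.~Ochs, and J.~Fadili. Optimal transport PAC-Bayes bounds.
arXiv:2610.16560, 2026.

\bibitem[Boucheron et~al.(2013)]{boucheron2013}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Hellstr\"om and Durisi(2020)]{hellstrom2020}
F.~Hellstr\"om and G.~Durisi. Generalization bounds via information density and
conditional information density. \emph{IEEE Journal on Selected Areas in
Information Theory}, 1(3), 2020. Corrections published in 2021.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Maurer(2004)]{maurer2004}
A.~Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.

\bibitem[McAllester(1999)]{mcallester1999}
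D.~McAllester. PAC-Bayesian model averaging. In \emph{COLT}, 1999.

\bibitem[McAllester(2003)]{mcallester2003}
D.~McAllester. Simplified PAC-Bayesian margin bounds. In \emph{COLT}, 2003.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach
spaces. \emph{The Annals of Probability}, 22(4):1679--1706, 1994.
arXiv:1208.2200.

\bibitem[Viallard et~al.(2023)]{viallard2023}
P.~Viallard, M.~Haddouche, U.~\c{S}im\c{s}ekli, and B.~Guedj. Learning via
Wasserstein-based high probability generalisation bounds. In \emph{NeurIPS},
2023. arXiv:2306.04375.

\bibitem[Viallard et~al.(2024)]{viallard2024}
P.~Viallard, M.~Haddouche, U.~\c{S}im\c{s}ekli, and B.~Guedj. Tighter
generalisation bounds via interpolation. arXiv:2402.05101, 2024.

\bibitem[Villani(2003)]{villani2003}
C.~Villani. \emph{Topics in Optimal Transportation}. American Mathematical
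Society, 2003.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright. \emph{High-Dimensional Statistics: A Non-Asymptotic
Viewpoint}. Cambridge University Press, 2019.

\end{thebibliography}

\clearpage
\appendix
\begin{center}
  \Large\bfseries A Short Proof of the Optimal Transport PAC-Bayes Bound:\\
  Supplementary Materials
\end{center}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Put $t\coloneqq\sqrt{\ln(2/\delta)/(2n)}$ and $\lambda\coloneqq4nt$.

\emph{Step 1: the prior.} For each $h\in\cH$, independence and
Lemma~\ref{lem:hoeffding} with $s=\mp\lambda/n$ give
$\E[e^{\pm\lambda\Delta_n(h)}]\le e^{\lambda^2/(8n)}$. The function
$x\mapsto\cosh(\lambda\sqrt x)=\sum_{k\ge0}\lambda^{2k}x^k/(2k)!$ has positive
coefficients, so it is increasing and convex on $[0,\infty)$. Markov's
inequality, followed by Jensen's inequality for $P$ and Tonelli's theorem,
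therefore yields
\[
  \Prob\bigl[P[\Delta_n^2]>t^2\bigr]
  \le\frac{\E\bigl[\cosh\bigl(\lambda\sqrt{P[\Delta_n^2]}\bigr)\bigr]}
          {\cosh(\lambda t)}
  \le\frac{P\bigl[\E[\cosh(\lambda\Delta_n)]\bigr]}{\cosh(\lambda t)}
  \le\frac{e^{\lambda^2/(8n)}}{e^{\lambda t}/2}
  =2e^{-2nt^2}=\delta .
\]

\emph{Step 2: the posteriors.} By Step~1 and Assumption~\ref{ass:regularity},
with probability at least $1-\delta$ the sample satisfies both
$P[\Delta_n^2]\le t^2$ and \eqref{eq:regularity}. Fix such a sample. For any $Q$
and any $\pi\in\Pi(Q,P)$, Jensen's inequality and integration of
\eqref{eq:regularity} against $\pi$ give
\[
  \bigl(Q[\Delta_n]\bigr)^2\le Q[\Delta_n^2]
  \le C_n\,\pi[c]+P[\Delta_n^2]\le C_n\,\pi[c]+t^2 .
\]
Taking the infimum over $\pi$ and then square roots proves \eqref{eq:main}. For
$n\ge2$ we have $\frac{\ln(2/\delta)}{2n}\le\frac{\ln(n/\delta)}{2(n-1)}$, and
\eqref{eq:original} follows.
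\end{proof}

\section{Proof of Lemma~\ref{lem:hoeffding}}
\label{app:hoeffding}

This is the textbook argument; see \citet[Lemma~2.2]{boucheron2013}.

\begin{proof}
Let $\psi(s)\coloneqq\ln\E[e^{s(X-\E[X])}]$. As $X$ is bounded, we may
differentiate under the expectation. This gives $\psi(0)=\psi'(0)=0$ and shows
that $\psi''(s)$ is the variance of $X$ under the probability measure with
density $e^{sX}/\E[e^{sX}]$. Since $|X-\frac12|\le\frac12$, that variance is at
most $\frac14$. Taylor's theorem now gives $\psi(s)\le s^2/8$.
\end{proof}

\end{document}
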